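\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An Elementary Proof of the Approximation Guarantee for\\ Neural Lyapunov Functions of Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks can serve as Lyapunov functions, and it is natural to ask how large they must be for this task. For switched linear systems in dimension $n$, Debauche, Edwards, Jungers and Abate proved that ReLU networks of depth $\lceil\log_2(n+1)\rceil+1$ approximate the joint spectral radius within any factor $\tau>1$, and they bounded the width. Their proof relies on Barvinok's approximation theorem, on McMullen's upper bound theorem, and on a representation theorem for general piecewise linear functions.

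We give a short, self-contained proof that needs none of these three theorems. It rests on a comparison of volumes and on an alternating sum whose terms cancel in pairs. The resulting network computes a norm and has the same depth. Its width obeys a smaller bound, with no hidden constant.
\end{abstract}

\section{Introduction}

Learning a Lyapunov function with a neural network has become a common approach to stability analysis \cite{Chang,Abate}. Training can only succeed if the chosen architecture contains a suitable function, so one would like to know beforehand what depth and width are enough.

Switched linear systems make this question quantitative. Their stability is governed by the \emph{joint spectral radius} (JSR) \cite{Rota,Jungers}, and every norm gives an upper bound on this number. A family of Lyapunov functions can therefore be judged by the worst-case accuracy of the bound it provides. Such guarantees are available for quadratic functions \cite{BNT} and for sums of squares \cite{Parrilo}, and approximation by polytopes underlies the algorithm of \cite{Protasov}.

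For ReLU networks, a guarantee was obtained by Debauche, Edwards, Jungers and Abate \cite[Theorem~8]{DEJA}. They start from a nearly extremal norm and apply three theorems in turn. Barvinok's theorem \cite{Barvinok}, which is proved with Chebyshev polynomials, John's ellipsoid and spectral sparsification, replaces the unit ball by a polytope with few vertices. The upper bound theorem \cite{McMullen} bounds the number of its facets. Finally, \cite[Theorem~4.4]{Hertrich}, which applies to piecewise linear functions whether convex or not, produces the network. We know of no other proof of their theorem.

Our first contribution is a direct proof, based on two observations. A network evaluates linear forms, so we discretise the \emph{dual} unit ball, whose points are linear forms; no facets then have to be counted. Moreover, the function obtained is given as a single maximum, which is much cheaper to represent than a general piecewise linear function. These two savings are so large that a plain packing argument can replace Barvinok's theorem.

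Our second contribution comes at no extra cost: the width is bounded by a closed formula in $n$ and $\tau$, which improves on the bound of \cite{DEJA}.

The individual tools are known. The invariant convex body is the dual form of the construction of Rota and Strang \cite{Rota}, and the packing argument is standard, see e.g.\ \cite[Chapter~4]{Pisier}. The representation of a maximum comes from \cite{WangSun,Arora,Hertrich,Koutschan}, as detailed in Section~\ref{sec:expr}. Our point is that these tools suffice, and we prove each of them in the form in which we use it.

\subsection{Notation}
We write $e_1,\dots,e_n$ for the standard basis of $\R^n$ and $|S|$ for the cardinality of a finite set $S$. A set $K$ is \emph{symmetric} if $K=-K$. The \emph{support function} of a nonempty compact set $K\subset\R^n$ is
\[ h_K(x)~:=~\max_{a\in K}\,a^\top x . \]

\section{Background}

\subsection{Switched systems and joint spectral radius}

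A finite nonempty set $\Sigma\subset\R^{n\times n}$ defines the \emph{switched linear system} $x_{t+1}=A_tx_t$, in which each $A_t\in\Sigma$ is arbitrary. Let $\Sigma^t$ be the set of products of $t$ matrices from $\Sigma$, with $\Sigma^0$ consisting of the identity.

\begin{defn}[Joint spectral radius]
The \emph{joint spectral radius} of $\Sigma$ is
\[ \rho(\Sigma)~:=~\limsup_{t\to\infty}\ \max_{B\in\Sigma^t}\|B\|^{1/t}. \]
\end{defn}

\noindent Its value does not depend on the matrix norm. All trajectories tend to zero exactly when $\rho(\Sigma)<1$ \cite[Corollary~1.1]{Jungers}.

\subsection{Approximation of the JSR}\label{sec:approx}

To a norm $V$ on $\R^n$ we associate the estimate
\[ \rho(\Sigma,V)~:=~\max_{A\in\Sigma}\ \max_{x\neq0}\ \frac{V(Ax)}{V(x)} . \]
The matrix norm induced by $V$ is submultiplicative, so $\rho(\Sigma)\le\rho(\Sigma,V)$. As in \cite[Theorem~6]{DEJA}, a family of norms achieves \emph{precision} $\tau>1$ if the infimum of $\rho(\Sigma,V)$ over the family is at most $\tau\rho(\Sigma)$. When $\rho(\Sigma)>0$, we will exhibit a single norm with $\rho(\Sigma,V)\le\tau\rho(\Sigma)$. When $\rho(\Sigma)=0$, the infimum cannot be avoided, since $\rho(\Sigma,V)>0$ as soon as $\Sigma$ contains a nonzero matrix.

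\subsection{ReLU networks and CPWL functions}

\begin{defn}[ReLU neural network]
Let $\sigma(u):=\max\{0,u\}$, applied to each coordinate. A \emph{ReLU network} of \emph{depth} $L+1$ represents a function
\[ T^{(L+1)}\circ\sigma\circ T^{(L)}\circ\cdots\circ\sigma\circ T^{(1)}, \]
where $T^{(1)},\dots,T^{(L)}$ are affine and $T^{(L+1)}$ is linear. Its \emph{width} is the largest output dimension of $T^{(1)},\dots,T^{(L)}$. It is \emph{bias-free} if all these maps are linear.
\end{defn}

\noindent A bias-free network represents a continuous piecewise linear (CPWL) function. The CPWL functions that we need are the support functions $h_S$ of finite sets $S$.

\subsection{Expressivity of ReLU networks}\label{sec:expr}

Wang and Sun \cite{WangSun} showed that every CPWL function on $\R^n$ is a signed sum of maxima of $n+1$ affine functions. Arora et al.\ \cite{Arora} computed these maxima pairwise, which gives depth $\lceil\log_2(n+1)\rceil+1$. Hertrich et al.\ \cite[Section~4]{Hertrich} bounded the width, first for convex functions by means of Radon's theorem, and then in general through a decomposition into a difference of convex functions. Theorem~\ref{thm:network} below is their convex case, specialised to linear forms. We prove it through the same alternating identity, in the formulation of Koutschan et al.\ \cite[Lemmas~2.1 and~2.3]{Koutschan}, which we verify by pairing its terms.

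\section{Problem Statement}

For positive integers $n$ and $k$, set
\[
D(n,k):=\sum_{m=0}^{\lfloor k/2\rfloor}\binom{n+k-1-2m}{k-2m},
\qquad
F(n,k):=\binom{v-\lfloor\frac{n+1}{2}\rfloor}{v-n}+\binom{v-\lfloor\frac{n+2}{2}\rfloor}{v-n},
\]
where $v:=8D(n,k)$. The result to be proved reads as follows.

\begin{thm}[Theorem~8 in \cite{DEJA}]\label{thm:source}
Let $\Sigma\subset\R^{n\times n}$ be finite, and suppose that $\tau>1$ and the positive integer $k$ satisfy
\begin{equation}\label{eq:cond}
\left(\tau-\sqrt{\tau^2-1}\right)^k+\left(\tau+\sqrt{\tau^2-1}\right)^k~\ge~6\,D(n,k)^{1/2}.
\end{equation}
Then precision $\tau$ is achieved by the CPWL norms represented by ReLU networks of depth $\lceil\log_2(n+1)\rceil+1$ and width $\mathcal O\big(F(n,k)^{2n^2+3n+1}\big)$.
\end{thm}

\noindent Condition~\eqref{eq:cond} comes from Barvinok's theorem, the number $F(n,k)$ from the upper bound theorem, and the exponent from \cite[Theorem~4.4]{Hertrich}.

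\begin{Problem}
Can Theorem~\ref{thm:source} be proved from first principles, with no loss in depth, width or precision, and with a network whose output is a norm?
\end{Problem}

\section{Theoretical Results}

Throughout this section, $\Sigma\subset\R^{n\times n}$ is finite and nonempty, $\tau>1$, and
\[ q~:=~3+\frac{4}{\tau-1}. \]
We put $r:=\rho(\Sigma)$ if $\rho(\Sigma)>0$. If $\rho(\Sigma)=0$, we let $r$ be any positive number.

\subsection{CPWL Approximation Guarantees}

We first obtain the required accuracy with a maximum of few linear forms.

\begin{thm}\label{thm:cpwl}
There is a set $S\subset\R^n$ of at most $2q^n$ points such that $h_S$ is a norm and $\rho(\Sigma,h_S)\le\tau r$.
\end{thm}

\begin{proof}
Let $\varepsilon:=\frac{\tau-1}{\tau+1}$ and $\gamma:=(1-\varepsilon)\tau r=\frac{2\tau}{\tau+1}r>\rho(\Sigma)$. Let $K$ be the closed convex hull of the vectors
\[ \pm\gamma^{-t}B^\top e_i,\qquad t\ge0,\quad B\in\Sigma^t,\quad 1\le i\le n. \]
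The set $K$ is symmetric, and it is compact because $\gamma>\rho(\Sigma)$. It contains every $\pm e_i$, hence a neighbourhood of the origin. By construction, $A^\top K\subseteq\gamma K$ for all $A\in\Sigma$, so that $h_K(Ax)\le\gamma\,h_K(x)$.

Consider finite sets $X\subset K$ for which the translates $a+\frac\varepsilon2K$, $a\in X$, are pairwise disjoint. These translates lie in $(1+\frac\varepsilon2)K$, so comparing volumes gives
\[ |X|~\le~(1+2/\varepsilon)^n~=~q^n . \]
Choose such a set $X$ of largest size. For every $b\in K$, the set $b+\frac\varepsilon2K$ then meets $a+\frac\varepsilon2K$ for some $a\in X$, and therefore $b\in a+\varepsilon K$. With $S:=X\cup(-X)$ we get $S\subseteq K\subseteq S+\varepsilon K$. Thus $h_S\le h_K\le h_S+\varepsilon h_K$, that is,
\[ (1-\varepsilon)\,h_K~\le~h_S~\le~h_K . \]
The function $h_S$ is convex, even, positively homogeneous and positive away from the origin, so it is a norm. Finally, for all $A\in\Sigma$ and $x\in\R^n$,
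\[ h_S(Ax)~\le~h_K(Ax)~\le~\gamma\,h_K(x)~\le~\frac{\gamma}{1-\varepsilon}\,h_S(x)~=~\tau r\,h_S(x). \qedhere \]
\end{proof}

\subsection{Bounds on the Structure of the Network}

Computing $h_S$ by pairwise maxima would take about $\log_2|S|$ layers, a number that depends on $\tau$. To avoid this, we first express $h_S$ through maxima of at most $n+1$ forms.

\begin{thm}[after \cite{Hertrich,Koutschan}]\label{thm:network}
For every finite nonempty $S\subset\R^n$, the function $h_S$ is represented by a bias-free ReLU network of depth $\lceil\log_2(n+1)\rceil+1$ and width at most $3|S|^{n+1}$.
\end{thm}

\begin{proof}
Call a subset $U\subseteq S$ \emph{small} if $1\le|U|\le n+1$. Each small subset is the set of entries of an $(n+1)$-tuple, so there are at most $|S|^{n+1}$ of them.

We claim that $h_S$ is a linear combination of the functions $h_U$ with $U$ small, and we argue by induction on $|S|$. There is nothing to prove if $|S|\le n+1$. Otherwise the vectors $(a,1)\in\R^{n+1}$, $a\in S$, are linearly dependent: $\sum_a\lambda_aa=0$ and $\sum_a\lambda_a=0$ for some $\lambda\ne0$. The sets $I:=\{a\in S:\lambda_a>0\}$ and $J:=S\setminus I$ are nonempty, and we scale $\lambda$ so that $\sum_{a\in I}\lambda_a=\sum_{a\in J}(-\lambda_a)=1$. Fix $x$, and let $b\in I$ minimise $b^\top x$. Then
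\[ b^\top x~\le~\sum_{a\in I}\lambda_a\,a^\top x~=~\sum_{a\in J}(-\lambda_a)\,a^\top x~\le~h_J(x). \]
Hence adding $b$ to a set that contains $J$ does not change its support function at $x$. Pairing each $U\subseteq I\setminus\{b\}$ with $U\cup\{b\}$ gives
\[ \sum_{U\subseteq I}(-1)^{|U|}\,h_{J\cup U}(x)~=~0 . \]
This holds for every $x$, with the same $I$ and $J$. The term $U=I$ is $\pm h_S$, and all other terms involve nonempty proper subsets of $S$. The claim follows.

We now build the hidden layers so that, for every small $U$ with $|U|\le2^j$, the value $h_U(x)$ is a linear function of the output of layer $j$. For $j=0$ this output is $x$ itself, and the property holds. For $j\ge1$, write each such $U$ as $U'\cup U''$, where $U'$ and $U''$ are nonempty, possibly equal, and of size at most $2^{j-1}$. Since
\[ h_U~=~\max\{h_{U'},h_{U''}\}~=~\sigma(h_{U'}-h_{U''})+\sigma(h_{U''})-\sigma(-h_{U''}), \]
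three neurons per set $U$ suffice in layer $j$. After $\lceil\log_2(n+1)\rceil$ hidden layers, all small sets have been reached. By the claim, a linear output layer then gives $h_S$.
\end{proof}

We can now state the main result. All that remains is to compare our width with that of Theorem~\ref{thm:source}.

\begin{thm}\label{thm:main}
There is a CPWL norm $V$ with
\[ \rho(\Sigma)~\le~\rho(\Sigma,V)~\le~\tau r \]
that is represented by a bias-free ReLU network of depth $\lceil\log_2(n+1)\rceil+1$ and width
\begin{equation}\label{eq:width}
w~\le~3\,(2q^n)^{n+1}~=~3\cdot2^{n+1}\left(\frac{3\tau+1}{\tau-1}\right)^{n(n+1)} .
\end{equation}
Moreover, $w\le F(n,k)^{2n^2+2n}$ for every $k$ that satisfies~\eqref{eq:cond}. In particular, Theorem~\ref{thm:source} holds.
\end{thm}

\begin{proof}
If $n=1$, take $V(x)=|x|=\sigma(x)+\sigma(-x)$. Then $\rho(\Sigma,V)=\rho(\Sigma)$ and $w=2=F(1,k)$, so all the bounds hold.

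Let $n\ge2$. Theorems~\ref{thm:cpwl} and~\ref{thm:network} give the norm $V=h_S$, the depth, and~\eqref{eq:width}. Suppose that $k$ satisfies~\eqref{eq:cond}, and write $\tau=\cosh\theta$ with $\theta>0$. The left side of~\eqref{eq:cond} equals $2\cosh(k\theta)$ and the right side is at least $6$, so $k\theta\ge1$. Hence
\[ \tau-1~\ge~\frac{\theta^2}{2}~\ge~\frac1{2k^2},\qquad\text{and so}\qquad q~\le~3+8k^2~\le~11k^2 . \]
Next we use twice that $\binom{m}{j}\ge m$ for $0<j<m$. The first term of $D(n,k)$ is at least $n+k-1$, so $v-n\ge8k$. The first term of $F:=F(n,k)$ is then at least $v-\lfloor\frac{n+1}2\rfloor\ge8k$. Therefore $q\le F^2/4$, and
\[ w~\le~3\left(2\cdot4^{-n}F^{2n}\right)^{n+1}~\le~F^{2n^2+2n}. \]

If $\rho(\Sigma)>0$, then $r=\rho(\Sigma)$ and the single norm $V$ achieves precision $\tau$. If $\rho(\Sigma)=0$, we let $r\to0$, which affects neither the depth nor the bounds on the width. This proves Theorem~\ref{thm:source}.
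\end{proof}

\section{Comparison of the Bounds}

For fixed $n$, the bound~\eqref{eq:width} is $\mathcal O\big((\tau-1)^{-n(n+1)}\big)$ as $\tau\to1$, and it can be evaluated without solving~\eqref{eq:cond} for $k$. The gain is already visible in the plane.

\begin{exmp}[Low dimension]
Let $n=2$ and $\tau=2$. The least $k$ that satisfies~\eqref{eq:cond} is $k=2$, for which $D(2,2)=4$ and $F(2,2)=32$. The expression inside the $\mathcal O$ of Theorem~\ref{thm:source} is $32^{15}\approx3.8\cdot10^{22}$. Here $q=7$, and~\eqref{eq:width} gives $3\cdot98^3\approx2.8\cdot10^{6}$.
\end{exmp}

\noindent The gain does not come from a better polytope. Barvinok's theorem is in general more economical than packing, and we neither use nor reprove the vertex count in the intermediate result \cite[Theorem~6]{DEJA}. That economy is lost when vertices are converted into facets and facets into neurons.

The depth can also be reduced, at the price of a much harder ingredient. Brunck et al.\ \cite{Brunck} recently proved that two hidden layers suffice to compute the maximum of $m$ numbers, and Zimmermann \cite{Zimmermann} gives such a network of width $2^{\mathcal O(m\log m)}$. For $n\ge2$, using one copy of it for each small set in the proof of Theorem~\ref{thm:network} represents the same norm $V$ with depth $3$ and width $2^{\mathcal O(n\log n)}(2q^n)^{n+1}$. Theorem~\ref{thm:main} does not depend on these results.

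\section{Conclusions}

We have derived the approximation guarantee of \cite{DEJA} from a packing of the dual unit ball and a cancellation identity for maxima. The proof is self-contained, keeps the depth and the precision, and lowers the bound on the width.

Like the original theorem, the result concerns existence, and does not say that training will find the network. We also do not claim that the exponent $n(n+1)$ is optimal. Determining the least width that guarantees a given precision at a given depth is a natural next step.

\end{document}
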